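\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{notation}{Notation}[section]
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\EQ}{\mathbb{E}^{\mathbb{Q}}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CY}{\mathcal{Y}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\cadlag}{c\`adl\`ag}

\begin{document}

\title[Filtering with copula-correlated L\'evy noise]{A short proof of the solvability of the Zakai equation with copula-correlated L\'evy noise}
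\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stochastic filtering asks for the conditional law of a hidden signal, given a noisy record of it. Fernando and Hausenblas studied a scalar model with Lipschitz drift and additive noise, in which signal and observation are perturbed by two L\'evy processes of finite variation, coupled by a L\'evy copula. Under conditions on Blumenthal--Getoor indices, their main theorem states that the conditional density exists and is given by the unique solution of the Zakai equation.

We give a short proof that needs none of the index conditions. In this model it is enough that the sensor function is bounded and that the initial conditional density is square integrable. The density comes from a change of variables along the flow of the signal. Uniqueness comes from one energy inequality, in which every observed jump acts as a contraction.
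\end{abstract}

\maketitle

\section{Introduction}

In a filtering problem a signal $X$ is seen only through a noisy observation $Y$, and one wants the law $\pi_t$ of $X_t$ given the path of $Y$ up to time $t$. A suitable multiple $\rho_t$ of this law solves a linear equation, the Zakai equation; see \cite{BC}. Two basic questions are whether $\rho_t$ has a density and whether the equation determines it.

For models with jumps, three approaches are relevant here. The first obtains uniqueness from the filtered martingale problem, as in Ceci and Colaneri \cite{CC}. The second, following Kurtz and Xiong \cite{KX}, estimates the measure $\rho_t$ after smoothing it by a Gaussian kernel; see \cite{MPX,Qiao} and Davie, Germ and Gy\"ongy \cite{DGG}. The last paper obtains $L^p$ densities for general coefficients without any nondegeneracy. It assumes second moments of the jumps, and a common jump of the signal is there a function of the state and of the observed jump. The third approach is the semigroup method of Fernando and Hausenblas \cite{FH}. In their model an observed jump determines only the \emph{law} of the simultaneous jump of the signal, through a L\'evy copula.

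This note reproves their main result, \cite[Theorem 3.1]{FH}, under weaker hypotheses. The proof in \cite{FH} derives the Zakai equation for finite L\'evy measures and then passes to a limit along varying measures and filtrations. It solves the equation by pseudo-differential smoothing estimates, a fixed point argument and interlacing. There the jump term is a perturbation that loses derivatives, and the index conditions serve to win them back.

Our starting point is that nothing has to be won back. At an observed jump, $\rho$ is convolved with a probability measure, and this cannot increase an $L^2$ norm. The jumps can therefore be dropped from the energy inequality, and uniqueness follows. No equation has to be solved for existence, because $\rho_t$ is an average of weighted images of the initial law under bi-Lipschitz maps. The Zakai equation itself follows from one orthogonality computation, for finite and infinite L\'evy measures alike. Besides It\^o calculus, we use only Girsanov's theorem and martingale representation.

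The individual devices are classical. Averaging over stochastic characteristics is found in Kunita \cite{Ku} and Rozovskii \cite{Ro}. It was carried out with jumps by Leahy and Mikulevi\v{c}ius \cite{LM}, who also prove uniqueness by an $L^2$ estimate. Testing against functionals of the observation is as in \cite[Chapter 3]{BC}. Mollifying the Zakai equation is the idea of \cite{KX}, and the commutator bound is the elementary half of the lemma of Friedrichs and DiPerna--Lions \cite{DL}. Our contribution is to show that, with the contraction property, these suffice. In contrast to the second approach above, we never estimate smoothed measures.

Section 2 sets up the model and derives the Zakai equation. Section 3 proves the main result, Theorem \ref{main}, and applies it to the Clayton copula. Appendix A is not used in that proof. For bounded Lipschitz sensor functions, it extends uniqueness to measures and identifies our solutions with the mild solutions used in \cite{FH}. Under a coercivity condition it also recovers the Sobolev regularity that appears in the proof given there.

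\begin{notation}
Function spaces are over $\RR$. We write $\|\cdot\|$ for the norm of $L^2$, $\|\cdot\|_p$ for that of $L^p$, and $(\cdot,\cdot)$ for the inner product of $L^2$ and the dualities extending it. The Sobolev space of order $\delta$ based on $L^2$ is $H^\delta$, the Schwartz space is $\CS$, and $B_b$ is the space of bounded Borel functions. We put $\mu(f)=\int f\,d\mu$, and use one symbol for a measure and its density. Numbered references to \cite{FH} are to the arXiv version.
\end{notation}

\section{The model and its Zakai equation}

Fix an arbitrary horizon $T$ and a filtered space $(\Omega,\CF,(\CF_t),\PP)$ satisfying the usual conditions. Let $W_2$ be a Brownian motion and let $L_0$ be any real L\'evy process, possibly zero. Let $L=(L_1,L_2)$ be a L\'evy process equal to the sum of its jumps, whose L\'evy measure $\nu(dy,dz)$ has marginals $\nu_1,\nu_2$ with
\begin{equation}\label{fv}
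\int(1\wedge|y|)\,\nu_1(dy)+\int(1\wedge|z|)\,\nu_2(dz)<\infty .
\end{equation}
The three processes are independent and adapted, and their joint increments after time $t$ are independent of $\CF_t$. The signal and the observation solve
\begin{equation}\label{model}
dX_t=b(X_t)\,dt+dL_0(t)+dL_1(t),\qquad dY_t=g(X_t)\,dt+dW_2(t)+dL_2(t).
\end{equation}
Here $b$ is Lipschitz with constant $K$, the sensor function $g$ belongs to $B_b$, and $(X_0,Y_0)$ is $\CF_0$-measurable. Let $(\CY_t)$ be the completed filtration of $Y$, and let $\pi_0$ be the conditional law of $X_0$ given $Y_0$.

As in \cite{FH}, $L_1$ jumps only when $L_2$ does, that is, $\nu\{z=0\}=0$. This costs nothing here, since any other jumps of $L_1$ form an independent L\'evy process that can be added to $L_0$. Disintegrate $\nu$ over its second marginal:
\begin{equation}\label{dis}
\nu(dy,dz)=\nu_{1,z}(dy)\,\nu_2(dz),\qquad \nu_{1,z}(\RR)=1 .
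\end{equation}

\begin{rem}\label{copula}
In \cite{FH} the jumps are positive and common to both components, and the marginals have densities (see Appendix B.1 there). A twice differentiable L\'evy copula $H$ defines $\nu$ by $\nu((y,\infty)\times(z,\infty))=H(U_1(y),U_2(z))$, where $U_i(x)=\nu_i((x,\infty))$. Differentiation gives $\nu=h\cdot(\nu_1\otimes\nu_2)$ with $h(y,z)=\partial_1\partial_2H(U_1(y),U_2(z))$. So the kernel $h(y,z)\nu_1(dy)$ of \cite{FH} is the kernel in \eqref{dis}. In particular, it has mass one for $\nu_2$-almost every $z$. We need nothing else about $H$.
\end{rem}

Let $A_0$ be the generator of $L_0$. It is a Fourier multiplier whose symbol $\psi$ satisfies $\operatorname{Re}\psi\le0$ and $|\psi(\xi)|\le C(1+\xi^2)$. Put
\[
\CA f=bf'+A_0f,\qquad \Theta_zf(x)=\int[f(x+y)-f(x)]\,\nu_{1,z}(dy).
\]
The contraction property mentioned in the introduction is
\begin{equation}\label{contr}
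\|v+\Theta_z^*v\|=\|\nu_{1,z}*v\|\le\|v\| .
\end{equation}
With $m(z)=\int(1\wedge|y|)\,\nu_{1,z}(dy)\le1$ we also have
\begin{equation}\label{theta}
\|\Theta_zf\|_\infty\le2m(z)\bigl(\|f\|_\infty+\|f'\|_\infty\bigr),\qquad
\|\Theta_zf\|_{H^\delta}=\|\Theta_z^*f\|_{H^\delta}\le2m(z)\|f\|_{H^{\delta+1}} .
\end{equation}
The second bound follows from $|e^{i\xi y}-1|\le2(1\wedge|y|)(1+\xi^2)^{1/2}$. Let $\eta$ and $\eta_2$ be the jump measures of $L$ and $L_2$; a tilde denotes compensation. By \eqref{fv}, $\int m\,d\nu_2<\infty$, so $\int_0^T\!\int m(z)\,\eta_2(dz,dt)<\infty$ almost surely. Hence the integrals against $\eta_2$ below are absolutely convergent sums.

We now change the measure. Let $B_t=W_2(t)+\int_0^tg(X_s)\,ds$ be the continuous part of $Y$, called $Y^c$ in \cite{FH}. Then $(\CY_t)$ is generated by $Y_0$, $B$ and $L_2$. Set
\[
V_t=\exp\Bigl(\int_0^tg(X_s)\,dB_s-\frac12\int_0^tg(X_s)^2\,ds\Bigr),\qquad d\QQ=V_T^{-1}\,d\PP .
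\]
By Girsanov's theorem \cite[III.3.24 and II.4.15]{JS}, $\QQ=\PP$ on $\CF_0$, and under $\QQ$ the triple $(B,L_0,L)$ is an $(\CF_t)$-L\'evy process with the law that $(W_2,L_0,L)$ has under $\PP$. Since $dV=Vg(X)\,dB$, Doob's inequality gives
\begin{equation}\label{doob}
\EQ\Bigl[\sup_{t\le T}V_t^2\Bigm|\CF_0\Bigr]\le4e^{\|g\|_\infty^2T}.
\end{equation}

Next we write down the filter. Let $N=(Y_0,B,L_0,L)$. Under $\QQ$, the conditional law of $X_0$ given $N$ is $\pi_0$. We have $X_t=\Phi_t(X_0)$, where $\Phi$ is the pathwise solution of
\[
\Phi_t(x)=x+\int_0^tb(\Phi_s(x))\,ds+L_0(t)+L_1(t).
\]
The path of $V$ is almost surely a function of $(X_0,N)$. Thus $V_t=\Lambda_t(X_0)$, where $\Lambda(x)$ is a Borel function of $(x,N)$ with values in the positive continuous paths starting at $1$. Let $\EE^Y$ denote integration against a regular conditional $\QQ$-law of $N$ given $\CY_T$, and define measures
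\begin{equation}\label{rho}
\mu_t(f)=\int f(\Phi_t(x))\,\Lambda_t(x)\,\pi_0(dx),\qquad \rho_t=\EE^Y\mu_t .
\end{equation}
By \eqref{doob}, $\EE^Y\!\int\sup_t\Lambda_t\,d\pi_0<\infty$ almost surely. Dominated convergence shows that $\rho$ is a weakly \cadlag{} process of finite measures. Its left limits are given by \eqref{rho} with $\Phi_{t-}$, and its mass $\sigma_t=\rho_t(1)$ is positive and continuous. By construction $\rho_0=\pi_0$ and
\begin{equation}\label{cond}
\rho_t(f)=\EQ[V_tf(X_t)\mid\CY_T]=\EQ[V_tf(X_t)\mid\CY_t],\qquad f\in B_b .
\end{equation}
The second equality holds because the increments of $(B,L_2)$ after $t$ are independent of $\CF_t$. So $\rho$ is $(\CY_t)$-adapted and does not depend on $T$. Bayes' rule gives the Kallianpur--Striebel formula
\begin{equation}\label{KS}
\pi_t(f):=\rho_t(f)/\sigma_t=\EE[f(X_t)\mid\CY_t],\qquad f\in B_b .
\end{equation}

\begin{thm}\label{zakai}
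Let $f\in C_b^2$ be such that $bf'$ is bounded. Almost surely, for all $t\le T$,
\begin{equation}\label{weak}
\rho_t(f)=\pi_0(f)+\int_0^t\rho_{s-}(\CA f)\,ds+\int_0^t\rho_{s-}(gf)\,dB_s+\int_0^t\!\!\int\rho_{s-}(\Theta_zf)\,\eta_2(dz,ds).
\end{equation}
\end{thm}

\begin{proof}
Call the right side $Z_t$. Both sides are \cadlag{} and $\CY_T$-measurable. By \eqref{cond}, it suffices to show that $V_tf(X_t)-Z_t$ is orthogonal to every $\zeta\in L^2(\CY_T,\QQ)$. The martingale representation theorem \cite[III.4.34]{JS} states that
\[
\zeta=\zeta_0+\int_0^T\alpha_s\,dB_s+\int_0^T\!\!\int\beta_s(z)\,\tilde\eta_2(dz,ds),
\]
where $\zeta_0$ is $\CY_0$-measurable and $\alpha,\beta$ are $(\CY_t)$-predictable and square integrable. (To include $Y_0$, use that products of a function of $Y_0$ and a functional of $(B,L_2)$ are total.)

For $\varphi\in B_b$ put $D_s(\varphi)=V_s\varphi(X_{s-})-\rho_{s-}(\varphi)$, so that $\EQ[D_s(\varphi)\mid\CY_T]=0$. It\^o's formula gives
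\begin{align*}
V_tf(X_t)-Z_t={}&f(X_0)-\pi_0(f)+M_t+\int_0^tD_s(\CA f)\,ds+\int_0^tD_s(gf)\,dB_s\\
&+\int_0^t\!\!\int G_s(y,z)\,\eta(dy,dz,ds).
\end{align*}
Here $M$ is a square integrable martingale, driven by the compensated jumps of $L_0$ and its Gaussian part, if any, and
\[
G_s(y,z)=V_s[f(X_{s-}+y)-f(X_{s-})]-\rho_{s-}(\Theta_zf).
\]
The variable $f(X_0)-\pi_0(f)$ is orthogonal to $\zeta$ by \eqref{cond}. So is $M_t$, because $L_0$ is independent of $(B,L_2)$.

We have $|G_s|\le CV_s(1\wedge|y|)+C\sigma_sm(z)$, so $G$ is both integrable and square integrable for $\QQ\otimes ds\otimes\nu$. Since $\nu_{1,z}$ has mass one, $\int G_s(y,z)\,\nu_{1,z}(dy)=D_s(\Theta_zf)$. Writing $\eta=\tilde\eta+\nu\,ds$ and using the It\^o isometry, we obtain
\[
\EQ\bigl[\zeta\,(V_tf(X_t)-Z_t)\bigr]
=\EQ\!\int_0^t\Bigl\{\zeta D_s(\CA f)+\alpha_sD_s(gf)+\int\bigl(\zeta+\beta_s(z)\bigr)D_s(\Theta_zf)\,\nu_2(dz)\Bigr\}ds .
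\]
This vanishes, because $\zeta$, $\alpha_s$ and $\beta_s(z)$ are $\CY_T$-measurable.
\end{proof}

\section{Solvability of the Zakai equation}

To compute a threshold probability $\PP(X_t>a\mid\CY_t)$ from \eqref{weak}, one needs to know that the equation singles out $\rho$. When $\pi_0$ has a density $p_0$, the equation for the density reads
\begin{equation}\label{spde}
du_t=\CA^*u_t\,dt+gu_t\,dB_t+\int\Theta_z^*u_{t-}\,\eta_2(dz,dt),\qquad u_0=p_0 .
\end{equation}

\begin{defn}\label{sol}
An \emph{$L^2$-solution} of \eqref{spde} is an $(\CF_t)$-adapted process $u$, with weakly \cadlag{} paths in $L^2$, that satisfies \eqref{weak} in place of $\rho$ for every $f\in\CS$.
\end{defn}

No moments are required. The paths are bounded in $L^2$ by the uniform boundedness principle. They have countably many jumps, so $u_{s-}$ and $u_s$ are interchangeable in integrals against $ds$ and $dB_s$.

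\begin{thm}\label{main}
In the setting of Section 2, suppose that $\pi_0$ has a density $p_0$ with $\EE\|p_0\|^2<\infty$.
\begin{enumerate}
\item[(i)] The measures $\rho_t$ have densities, which are \cadlag{} in the norm of $L^1\cap L^2$, and
\[
\EQ\sup_{t\le T}\|\rho_t\|^2\le4e^{(K+\|g\|_\infty^2)T}\,\EE\|p_0\|^2 .
\]
\item[(ii)] There is a unique process $\pi$ of probability densities, \cadlag{} in $L^1$, such that $\pi_t(f)=\EE[f(X_t)\mid\CY_t]$ for all $t\le T$ and $f\in B_b$. It is given by
\[
\pi_t=\rho_t/\sigma_t,\qquad \sigma_t=1+\int_0^t\rho_{s-}(g)\,dB_s .
\]
\item[(iii)] The process $\rho$ is the unique $L^2$-solution of \eqref{spde}.
\end{enumerate}
Uniqueness is meant up to indistinguishability.
\end{thm}

\begin{rem}
By Remark \ref{copula}, this contains \cite[Theorem 3.1]{FH}. We have dropped the index conditions on $L_0$ and $\Theta_z$, the growth and integrability conditions on the symbol of $\Theta_z$, the smoothness and decay of $g$, and the positivity of the jumps. Three points concern the reading of that theorem.
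\begin{enumerate}
\item[(a)] Its formula $\pi_t=\sigma_t\rho_t$ is a misprint for $\rho_t/\sigma_t$, as $f=1$ shows. The proof in \cite{FH} uses the quotient.
\item[(b)] It identifies $\pi_0$ with the density of $X_0$. This is the case of independent $X_0$ and $Y_0$, where $p_0$ is deterministic. Proposition \ref{measures} covers any other joint law, with measures in place of densities.
\item[(c)] Its solutions are mild solutions. Proposition \ref{mild} shows that the two notions agree.
\end{enumerate}
\end{rem}

Uniqueness rests on the following energy inequality. The theorem needs only the case $\phi=0$, $\gamma=gu$.

\begin{lem}\label{energy}
Let $\phi$ and $\gamma$ be progressively measurable with bounded paths in $L^2$. Let $u$ solve
\[
du_t=(\CA^*u_t+\phi_t)\,dt+\gamma_t\,dB_t+\int\Theta_z^*u_{t-}\,\eta_2(dz,dt)
\]
in the sense of Definition \ref{sol}. For real $k\in\CS$, the process $v=k*u$ satisfies
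\begin{equation}\label{en}
\begin{split}
d\|v\|^2\le{}&\Bigl[2(v,A_0v)+K\|v\|^2+2K\|xk'\|_1\|v\|\,\|u\|+2(v,k*\phi)+\|k*\gamma\|^2\Bigr]dt\\
&+2(v,k*\gamma)\,dB,
\end{split}
\end{equation}
as an inequality between increments. If $u_0=0$ and $\|\phi\|+\|\gamma\|\le C\|u\|$ for a constant $C$, then $u=0$.
\end{lem}

\begin{proof}
The paths of $v$ are bounded in every $H^\delta$. Convolution with $k$ commutes with $A_0^*$ and $\Theta_z^*$. Testing with $k(-\,\cdot)*\varphi$, $\varphi\in C_c^\infty$, therefore gives
\[
dv=(A_0^*v-bv'+r+k*\phi)\,dt+k*\gamma\,dB+\int\Theta_z^*v_-\,\eta_2(dz,dt)\quad\text{in }L^2_{\rm loc},
\]
where
\[
r(x)=\int\bigl(b(x)-b(y)\bigr)k'(x-y)\,u(y)\,dy .
\]
By Young's inequality, $\|r\|\le K\|xk'\|_1\|u\|$.

As $b$ may be unbounded, take $\chi\in C_c^\infty$ equal to $1$ near $0$, put $\chi_R=\chi(\cdot/R)$, and apply It\^o's formula in $L^2$ to $\|\chi_Rv\|^2$. The transport term contributes $-2(\chi_R^2bv,v')=((\chi_R^2b)',v^2)$. Since $b$ grows at most linearly, $(\chi_R^2b)'\to b'$ boundedly and almost everywhere as $R\to\infty$. By \eqref{theta}, the jump terms are bounded by $C(\omega)m(z)$, uniformly in $R$. Dominated convergence, in its ordinary and stochastic forms, now yields
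\begin{align*}
d\|v\|^2={}&\bigl[2(v,A_0v)+(b',v^2)+2(v,r+k*\phi)+\|k*\gamma\|^2\bigr]dt+2(v,k*\gamma)\,dB\\
&+\int\bigl(\|v_-+\Theta_z^*v_-\|^2-\|v_-\|^2\bigr)\,\eta_2(dz,dt).
\end{align*}
The last integrand is nonpositive by \eqref{contr}. This proves \eqref{en}.

For the final assertion, let $k=k_\varepsilon$ be the centred Gaussian density of variance $\varepsilon$, so that $\|k\|_1=\|xk'\|_1=1$. Since $\operatorname{Re}\psi\le0$, we have $(v,A_0v)\le0$. Thus \eqref{en} gives
\[
0\le\|k_\varepsilon*u_t\|^2\le C'\int_0^t\|u_s\|^2\,ds+M^\varepsilon_t ,
\]
where $M^\varepsilon$ is a local $\QQ$-martingale starting at $0$ and $C'$ does not depend on $\varepsilon$. Stop at $\tau_n=\inf\{t:\int_0^t\|u_s\|^2ds\ge n\}$. Fatou's lemma, applied first along a localizing sequence and then as $\varepsilon\to0$, gives
\[
\EQ\|u_{t\wedge\tau_n}\|^2\le C'\,\EQ\int_0^{t\wedge\tau_n}\|u_s\|^2\,ds\le C'n .
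\]
By Gronwall's lemma the left side is zero. Let $n\to\infty$ and use weak right continuity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) The noise cancels in the difference $\Delta_t=\Phi_t(x)-\Phi_t(x')$, so $|\dot\Delta_t|\le K|\Delta_t|$. Hence each $\Phi_t$ is an increasing bi-Lipschitz bijection of $\RR$, and
\begin{equation}\label{flow}
\Phi_0'=1,\qquad e^{-K|t-s|}\le\Phi_t'/\Phi_s'\le e^{K|t-s|}\quad\text{almost everywhere}.
\end{equation}
A change of variables in \eqref{rho} shows that $\mu_t$ has the density
\begin{equation}\label{formula}
\mu_t=\Bigl(\frac{\Lambda_t\,p_0}{\Phi_t'}\Bigr)\circ\Phi_t^{-1},
\end{equation}
and that $\|\mu_t\|_1=\int\Lambda_tp_0\,dx$ and $\|\mu_t\|^2\le e^{KT}\int\Lambda_t^2p_0^2\,dx$. By \eqref{doob} and $\EE\,p_0(X_0)=\EE\|p_0\|^2$,
\begin{equation}\label{dom}
\EQ\int\sup_t\Lambda_t^2\;p_0^2\,dx=\EQ\Bigl[p_0(X_0)\sup_tV_t^2\Bigr]\le4e^{\|g\|_\infty^2T}\,\EE\|p_0\|^2 .
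\end{equation}

The bracket in \eqref{formula} is continuous in $t$ with values in $L^1\cap L^2$, by \eqref{flow} and dominated convergence. The operators $w\mapsto w\circ\Phi_t^{-1}$ are uniformly bounded on $L^1\cap L^2$. The path $t\mapsto w\circ\Phi_t^{-1}$ is \cadlag{} in that space for $w\in C_c$, and hence for every $w$. So $\mu$ is \cadlag{} in $L^1\cap L^2$. By \eqref{doob} and \eqref{dom}, $\sup_t\|\mu_t\|_{L^1\cap L^2}$ is integrable. Thus $\rho_t=\EE^Y\mu_t$ is a Bochner integral in $L^1\cap L^2$, and it is \cadlag{} by dominated convergence. Jensen's inequality and \eqref{dom} give the stated bound.

(ii) Existence follows from (i) and \eqref{KS}. The equation for $\sigma$ is \eqref{weak} with $f=1$. Two such processes $\pi$ agree almost surely on a countable determining class of functions, at $T$ and at all rational times. By right continuity they are indistinguishable.

(iii) By (i) and Theorem \ref{zakai}, $\rho$ is an $L^2$-solution. The difference $u$ of two solutions vanishes by Lemma \ref{energy} with $\phi=0$ and $\gamma=gu$.
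\end{proof}

The example in \cite[Corollary 3.1]{FH} now needs no estimate of a symbol.

\begin{cor}
Let $L_1,L_2$ be driftless subordinators with infinite, absolutely continuous L\'evy measures, for instance tempered stable ones. Couple them by the Clayton copula $H(u,v)=(u^{-\theta}+v^{-\theta})^{-1/\theta}$, $\theta>0$. Let $L_0$ be any L\'evy process, $b$ Lipschitz, $g\in B_b$ and $\EE\|p_0\|^2<\infty$. Then Theorem \ref{main} holds with $\nu_{1,z}(dy)=h(y,z)\nu_1(dy)$, and
\[
\PP(X_t>a\mid\CY_t)=\sigma_t^{-1}\int_a^\infty\rho_t(x)\,dx,\qquad a\in\RR .
\]
\end{cor}

\begin{proof}
As $u$ runs over $(0,\infty)$, the function $\partial_2H(u,v)=(1+(v/u)^\theta)^{-1-1/\theta}$ increases from $0$ to $1$. Substituting $u=U_1(y)$ gives $\int h(y,z)\,\nu_1(dy)=1$, and symmetrically $\int h(y,z)\,\nu_2(dz)=1$. So all jumps are common and \eqref{dis} holds with this kernel. Take $f=1_{(a,\infty)}$ in (ii).
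\end{proof}

\appendix
\section{The Zakai equation in Sobolev spaces}

In this appendix $g$ is bounded and Lipschitz, as it is in \cite{FH}. For $f\in\CS$, the functions $\CA f$, $gf$ and $\Theta_zf$ then lie in $H^1$. So Definition \ref{sol} makes sense with $H^{-1}$ in place of $L^2$. Since $H^1\subset C_b$, a weakly \cadlag{} process of finite measures is weakly \cadlag{} in $H^{-1}$.

\begin{prop}\label{measures}
For any law of $(X_0,Y_0)$, the process $\rho$ in \eqref{rho} is the unique $H^{-1}$-solution of \eqref{spde} with initial value $\pi_0$.
\end{prop}

\begin{proof}
It is a solution by Theorem \ref{zakai}. Let $u$ be the difference of two solutions. The multiplier $J=(1+\partial_x)^{-1}$ preserves $\CS$, maps $H^{-1}$ isometrically onto $L^2$, and commutes with $A_0^*$ and $\Theta_z^*$. Put $w=Ju$. For Lipschitz $c$ we have $cu=(1+\partial_x)(cw)-c'w$ as tempered distributions, so $J(cu)=cw-J(c'w)$. Taking $c=b$ and $c=g$, we see that $w$ solves the equation of Lemma \ref{energy} with
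\[
\phi=\partial_xJ(b'w),\qquad\gamma=gw-J(g'w).
\]
Both $J$ and $\partial_xJ$ are contractions on $L^2$. Hence $w=0$.
\end{proof}

Let $\Phi^0$ be the flow $\Phi$ with $L_1$ omitted, and let $P_tf(x)=\EE f(\Phi_t^0(x))$ be its Markov semigroup. By \eqref{flow}, $P_t$ has norm at most $e^{Kt/2}$ on $L^2$ and on $H^1$. It\^o's formula gives
\begin{equation}\label{dynkin}
P_{t-s}f=f+\int_s^tP_{r-s}\CA f\,dr\quad\text{in }H^1,\qquad f\in\CS .
\end{equation}
So $P$ is strongly continuous on both spaces. Its adjoint $S_t=P_t^*$, the semigroup associated with $\CA^*$, is strongly continuous on $L^2$ and on $H^{-1}$.

\begin{prop}\label{mild}
Let $p_0$ be as in Theorem \ref{main}. An adapted, weakly \cadlag{} process $u$ in $L^2$ is an $L^2$-solution of \eqref{spde} if and only if it is a mild solution, that is,
\begin{equation}\label{mildeq}
u_t=S_tp_0+\int_0^tS_{t-s}(gu_s)\,dB_s+\int_0^t\!\!\int S_{t-s}\Theta_z^*u_{s-}\,\eta_2(dz,ds).
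\end{equation}
\end{prop}

\begin{proof}
Call the right side $w_t$. By \eqref{theta}, the sum over jumps converges in $H^{-1}$, absolutely and uniformly in $t$. A Brownian stochastic convolution with a contraction semigroup on a Hilbert space has a continuous version \cite[Theorem 6.10]{DZ}, and we may apply this to $e^{-Kt/2}S_t$. So $w$ is \cadlag{} in $H^{-1}$. Pair $w_t$ with $f\in\CS$, insert \eqref{dynkin}, and use the ordinary and stochastic Fubini theorems. The result is the weak form of
\[
dw_t=\CA^*w_t\,dt+gu_t\,dB_t+\int\Theta_z^*u_{t-}\,\eta_2(dz,dt),\qquad w_0=p_0 .
\]
If $u=w$, this is \eqref{spde}. Conversely, if $u$ solves \eqref{spde}, then $u-w$ starts at $0$ and solves $d(u-w)=\CA^*(u-w)\,dt$. It vanishes by the proof of Proposition \ref{measures}, applied with $g=0$ and $\nu_{1,z}=\delta_0$.
\end{proof}

Smoothing by $L_0$ has played no role so far. When it is present, the term $(v,A_0v)$ in \eqref{en} records it.

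\begin{prop}\label{reg}
In addition to the hypotheses of Theorem \ref{main}, suppose that $\operatorname{Re}\psi(\xi)\le-c|\xi|^\lambda$ for large $|\xi|$, where $c>0$ and $0<\lambda\le2$. Then, for $0\le\delta<\lambda/2$, we have $\EQ\int_0^T\|\rho_t\|_{H^\delta}^2\,dt<\infty$, and $\rho$ is almost surely \cadlag{} in $H^\delta$ on $(0,T]$.
\end{prop}

\begin{proof}
We use a Littlewood--Paley decomposition. Choose a real $k\in\CS$ whose Fourier transform is supported in $\{1/2\le|\xi|\le4\}$ and equals $1$ on $\{1\le|\xi|\le2\}$. Put $k_j=2^jk(2^j\cdot)$, $v^j=k_j*\rho$ and $a_j=2^{j\lambda}$. The norms $\|k_j\|_1$ and $\|xk_j'\|_1$ do not depend on $j$. As $g$ is Lipschitz,
\[
\|k_j*(g\rho)\|\le\|g\|_\infty\|v^j\|+C2^{-j}\|\rho\| .
\]
For large $j$, Plancherel's theorem gives $(v^j,A_0v^j)\le-c2^{-\lambda}a_j\|v^j\|^2$. Insert these bounds in \eqref{en}, and use $2\|v^j\|\|\rho\|\le\varepsilon a_j\|v^j\|^2+(\varepsilon a_j)^{-1}\|\rho\|^2$ with a small fixed $\varepsilon$. For large $j$ we obtain
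\[
d\|v^j\|^2\le\bigl(-c'a_j\|v^j\|^2+Ca_j^{-1}\|\rho\|^2\bigr)dt+dM^j,
\]
with $c'>0$ and a local martingale $M^j$. Localization and Theorem \ref{main}(i) give $\EQ\int_0^T\|v_t^j\|^2dt\le C/a_j$. The product rule gives
\[
t\|v_t^j\|^2\le\int_0^t\bigl(\|v_s^j\|^2+CTa_j^{-1}\|\rho_s\|^2\bigr)ds+\int_0^ts\,dM_s^j .
\]
Hence $\EQ[\tau\|v_\tau^j\|^2]\le C/a_j$ for all stopping times $\tau\le T$, and so
\[
\QQ\Bigl(\sup_tt\|v_t^j\|^2>j^2/a_j\Bigr)\le C/j^2 .
\]
Now $\|\rho\|_{H^\delta}^2\le C\|\rho\|^2+C\sum_{j\ge0}4^{j\delta}\|v^j\|^2$ and $\sum_jj^24^{j\delta}/a_j<\infty$. This proves the first assertion. With the Borel--Cantelli lemma it also gives $\sup_tt\|\rho_t\|_{H^\delta}^2<\infty$ almost surely, for every $\delta<\lambda/2$. Since $\rho$ is \cadlag{} in $L^2$, interpolation between $L^2$ and $H^{\delta'}$, with $\delta<\delta'<\lambda/2$, proves the second assertion.
\end{proof}

\begin{rem}
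The proof of \cite[Theorem 3.1]{FH}, though not its statement, places $\rho_t$ in $H^{1/2}$ for $t>0$. It does so through \cite[Theorem 2.1]{FHR}, which assumes that the symbol is sectorial, so that $|\psi|\le C(1-\operatorname{Re}\psi)$. The index hypothesis of \cite{FH} gives $|\psi(\xi)|\ge c|\xi|^\lambda$ for large $|\xi|$ and some $\lambda>1$. Under these two conditions Proposition \ref{reg} applies with $\delta=1/2$, so that regularity is recovered as well.
\end{rem}

\begin{thebibliography}{99}

\bibitem{BC} A.~Bain and D.~Crisan, \emph{Fundamentals of Stochastic Filtering}, Springer, 2009.

\bibitem{CC} C.~Ceci and K.~Colaneri, The Zakai equation of nonlinear filtering for jump-diffusion observations: existence and uniqueness, \emph{Appl. Math. Optim.} 69 (2014); arXiv:1210.4279.

\bibitem{DZ} G.~Da Prato and J.~Zabczyk, \emph{Stochastic Equations in Infinite Dimensions}, Cambridge University Press, 1992.

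\bibitem{DGG} A.~Davie, F.~Germ and I.~Gy\"ongy, On partially observed jump diffusions II. The filtering density, arXiv:2205.14534.

\bibitem{DL} R.~J. DiPerna and P.-L. Lions, Ordinary differential equations, transport theory and Sobolev spaces, \emph{Invent. Math.} 98 (1989), 511--547.

\bibitem{FH} B.~P.~W. Fernando and E.~Hausenblas, Nonlinear filtering with correlated L\'evy noise characterized by copulas, \emph{Braz. J. Probab. Stat.} 32 (2018), 374--421; arXiv:1508.04567.

\bibitem{FHR} P.~W. Fernando, E.~Hausenblas and P.~Razafimandimby, Analytic properties of Markov semigroup generated by stochastic differential equations driven by L\'evy processes, arXiv:1412.1453.

\bibitem{JS} J.~Jacod and A.~N. Shiryaev, \emph{Limit Theorems for Stochastic Processes}, 2nd ed., Springer, 2003.

\bibitem{Ku} H.~Kunita, \emph{Stochastic Flows and Stochastic Differential Equations}, Cambridge University Press, 1990.

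\bibitem{KX} T.~G. Kurtz and J.~Xiong, Particle representations for a class of nonlinear SPDEs, \emph{Stochastic Process. Appl.} 83 (1999), 103--126.

\bibitem{LM} J.-M. Leahy and R.~Mikulevi\v{c}ius, On classical solutions of linear stochastic integro-differential equations, \emph{Stoch. Partial Differ. Equ. Anal. Comput.} 4 (2016).

\bibitem{MPX} V.~Maroulas, X.~Pan and J.~Xiong, Large deviations for the optimal filter of nonlinear dynamical systems driven by L\'evy noise, \emph{Stochastic Process. Appl.} 130 (2020).

\bibitem{Qiao} H.~Qiao, Nonlinear filtering of stochastic differential equations driven by correlated L\'evy noises, arXiv:1907.06779.

\bibitem{Ro} B.~L. Rozovskii, \emph{Stochastic Evolution Systems}, Kluwer, 1990.

\end{thebibliography}

\end{document}
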